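\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\B{\mathcal{B}}
\newcommand\CL{\mathcal{C}}
\newcommand\ent{\operatorname{ent}}
\newcommand\vol{\operatorname{vol}}
\newcommand\cov{\operatorname{Cov}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\sg{\mathrm{SG}}
\newcommand\ejw{e^{j\omega}}
\newcommand\one{\mathbf{1}}
\newcommand\rhinf{\mathcal{RH}_{\infty}}
\newcommand\rlinf{\mathcal{RL}_{\infty}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

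\title{\LARGE \bf Robustness of Discrete-Time Hyperbolic Chaos to Dynamic Uncertainty:\\ A Frequency-Domain Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a frequency-wise bound on a dynamic uncertainty can preserve a chaotic behavior. Structural stability does not answer this question, because such a bound does not control the peak-to-peak gain. We consider discrete-time systems with a mixing hyperbolic set on which the output has a positive definite spectral density. We prove that every stable linear time-invariant feedback perturbation with a small $\mathcal H_2$ norm and a small response to the mean output preserves a set of trajectories of almost full topological entropy. The estimates do not depend on the order of the perturbation. For perturbations bounded in $\mathcal H_\infty$ the condition is also necessary, while preserving all trajectories requires a small $\ell_1$ norm. Under an additional frequency-wise separation of scaled graphs, the closed-loop chaotic set has the nominal dominance. The proof extends the method that recently settled the Koml\'os conjecture to a nonlinear feedback loop.
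\end{abstract}

\section{Introduction}

Dominance theory describes a behavior through a small number of unstable or slow directions \cite{Forni}. For linear time-invariant (LTI) systems, Chen, Chaffey and Sepulchre \cite{CCS} showed that the number of unstable poles is preserved in feedback when two scaled graphs are separated at each frequency. Their motivation is nonlinear. They would like to certify that the complicated behaviors of biological and spiking networks withstand unmodeled dynamics, and they leave this goal for future work.

This paper addresses that goal for \emph{chaotic behaviors}. A test on the linearization presupposes that the trajectories being linearized still exist. Their existence depends on the peak value of the perturbing signal, whereas a frequency-wise bound controls only its power. When the order of the uncertainty is unknown, the two are far apart.

\begin{example}\label{ex:intro}
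Consider the threshold system
\[
x_{t+1}=3x_t-2\sgn x_t+u_t,\qquad y_t=x_t .
\]
For $u=0$, each $\xi\in\{-1,1\}^{\Z}$ is the sign pattern of the trajectory $x^\circ_t=2\sum_{i\ge0}3^{-i-1}\xi_{t+i}$, and $|x_t^\circ|\ge1/3$. Close the loop by $u_t=\sum_{i=0}^{N-1}k_iy_{t-i}$, where $N$ is a power of two and $k_i=\pm N^{-3/4}$ carry the Rudin--Shapiro signs. The gain of this filter is at most $\sqrt2N^{-1/4}$ at every frequency \cite{Rudin}. A trajectory within $1/6$ of $x^\circ$ must have $|u_t|\le2/3$. However, it has $u_t\ge N^{1/4}/6$ whenever the last $N$ signs match those of the filter. For large $N$, this small perturbation therefore destroys almost every nominal trajectory.
\end{example}

Scaled graph methods \cite{Ryu,Chaffey} now cover unbounded nonlinear systems \cite{CKS} and uncertainty described by planar regions \cite{Zhang}, with feedback stability or boundedness as the conclusion. Robust instability analysis \cite{Kao,Hara} concerns the poles at an equilibrium. On the dynamical side, hyperbolic sets persist under $C^1$-small perturbations \cite{KH}, and entropy persists under certain $C^0$-small perturbations that add dimensions \cite{MZ}. For a filter, such uniform smallness is supplied by the $\ell_1$ norm of the impulse response. The $\mathcal H_\infty$ norm bounds this norm only up to a factor that grows with the order \cite{BD}, so the resulting margin vanishes as the order grows. Entropy can withstand other kinds of perturbations in Hamiltonian dynamics on surfaces \cite{AMS}, a structure that is absent here. We know of no earlier persistence result for chaos that is uniform over an $\mathcal H_\infty$ ball.

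We obtain such a result for mixing hyperbolic sets in discrete time, assuming that the spectral density of the output is positive definite. For invertible dynamics this assumption holds for generic outputs. Three features of the uncertainty then play three different roles.
\begin{itemize}
\item The $\mathcal H_2$ norm, together with the response to the mean output, governs the survival of the \emph{entropy}. Its smallness is sufficient at every order (Theorem~\ref{thm:main}), and it is necessary within any $\mathcal H_\infty$-bounded class (Theorem~\ref{thm:exact}).
\item The $\ell_1$ norm governs the survival of \emph{all trajectories} (Theorem~\ref{thm:exact}).
\item Separation of scaled graphs guarantees that the surviving set keeps its \emph{dominance} (Theorem~\ref{thm:graph}).
\end{itemize}
As a consequence, the entropy of a compact invariant set of a planar $C^2$ diffeomorphism with a generic output is lower semicontinuous under $\mathcal H_\infty$-small perturbations of unrestricted order (Corollary~\ref{cor:planar}).

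In Example~\ref{ex:intro}, a surviving trajectory requires signs that keep infinitely many weighted sums small at once, given only an $\ell_2$ bound on the weights. This is the setting of the Koml\'os conjecture. It was proved by Guo, Fang and Lu \cite{GFL}, building on \cite{Banaszczyk,SV}, and the proof was simplified by Karingula and Lovett \cite{KL}; see also \cite{Ercan} for signings of high entropy. Those results concern fixed vectors. Here the signal to be balanced depends nonlinearly on all past and future symbols and on the filter output itself. We adapt the method of \cite{GFL,KL} to this situation.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:balance} gives a balancing theorem for matrices, and Section~\ref{sec:output} studies the output of a chaotic behavior. The main results follow in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} states what remains open. The longer proofs are in the Appendix.

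\emph{Notation}: We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\norm{\cdot}_F$ for the Frobenius norm. For sequences, $\ip{g}{w}=\sum_tg_t^\top w_t$. The set $\rlinf$ contains the proper real-rational $m\times m$ matrices without poles on the unit circle, and $\rhinf$ those with all poles in the open unit disk. For $\Delta(z)=\sum_{i\ge0}k_iz^{-i}\in\rhinf$, let $\norm{\Delta}_1=\sum_i|k_i|$, $\norm{\Delta}_2^2=\sum_i\norm{k_i}_F^2$ and $\norm{\Delta}_\infty=\max_\omega|\Delta(\ejw)|$. Sets of sequences carry the product topology, and $\ent$ is the topological entropy of the time shift.

\section{Dominance of Chaotic Behaviors and Problem Formulation}\label{sec:problem}

\subsection{Definitions}

Let $P$ be the system
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),
\end{equation}
with $x_t\in\R^n$ and $u_t,y_t\in\R^m$. The feedback system $P\,\#\,\Delta$ is obtained by setting $u=\Delta y$ with $\Delta\in\rhinf$. Its state includes that of a minimal realization of $\Delta$. All trajectories are bounded and defined on $\Z$. A trajectory with $u=0$ is called \emph{nominal}.

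\begin{definition}
A bounded sequence of matrices $(A_t)$ is \emph{$p$-dominant} if $e_{t+1}=A_te_t$ has an exponential dichotomy on $\Z$ with unstable dimension $p$. A set of trajectories is $p$-dominant if the state Jacobians along its trajectories are $p$-dominant with uniform dichotomy constants.
\end{definition}

For a constant matrix, this means $p$ eigenvalues outside the unit circle and none on it, which is the discrete-time form of the definition in \cite{CCS}. In general it means hyperbolicity with index $p$. We use the following standard facts \cite[Sec.~7.6]{Henry}, \cite{CL}. A dichotomy exists if and only if $e\mapsto(e_{t+1}-A_te_t)_t$ is invertible on $\ell_2(\Z)$. Its constants depend only on bounds for $A_t$ and for this inverse. The dichotomy and its unstable dimension persist under uniformly small changes of $A_t$.

\begin{definition}\label{def:chaos}
A \emph{$p$-dominant chaotic behavior} of $P$ is a $p$-dominant set $\B=\{x^\circ(\xi)\mid\xi\in\Sigma\}$ of nominal trajectories such that:
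\begin{enumerate}
\item[(i)] $\Sigma$ is a mixing two-sided topological Markov shift on a finite alphabet, with positive entropy;
\item[(ii)] $\xi\mapsto x^\circ(\xi)$ is continuous, commutes with the shift, and has fibers of bounded cardinality;
\item[(iii)] $f$ and $h$ are $C^1$ near $\{(x_0^\circ(\xi),0)\mid\xi\in\Sigma\}$.
\end{enumerate}
\end{definition}

Every infinite, mixing, locally maximal hyperbolic set of a diffeomorphism has such a coding \cite{BowenA}. So does Example~\ref{ex:intro}, with $p=1$. By (ii), the coding preserves the entropy of each closed invariant subset of $\Sigma$ \cite{BowenE}. From now on $\B$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $P$ and $\B$ and may change from line to line.

The shift $\Sigma$ has a unique invariant measure of maximal entropy \cite{Parry}. It is a mixing Markov chain with full support. Given the past, it assigns probability at most $Ce^{-T\ent\B}$ to each word of length $T$. We denote it by $\PP$ and its expectation by $\E$. Put
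\[
y_t^\circ=h(x_t^\circ,0),\qquad \bar y=\E y_0^\circ,\qquad \eta_t=y_t^\circ-\bar y .
\]

\begin{definition}
The output is \emph{exciting} if the spectral density $\Phi(\omega)=\sum_t\E[\eta_t\eta_0^\top]e^{-j\omega t}$ is positive definite for every $\omega$.
\end{definition}

The series converges by Lemma~\ref{lem:mix} below. In Example~\ref{ex:intro}, $\bar y=0$ and $\Phi(\omega)=4/|\ejw-3|^2\ge1/4$.

\subsection{Problem Formulation}

\begin{definition}
A trajectory $x^\circ\in\B$ \emph{survives $\Delta$ within $\varepsilon$} if $P\,\#\,\Delta$ has a trajectory $(x,u)$ with
\[
|x_t-x_t^\circ|\le\varepsilon\quad\text{and}\quad|u_t|\le\varepsilon\qquad\text{for all }t\in\Z .
\]
The set of survivors is $\B(\Delta,\varepsilon)$. The set of all such closed-loop trajectories is $\CL(\Delta,\varepsilon)$.
\end{definition}

Both sets are shift invariant. For $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in Lemma~\ref{lem:shadow}, they are compact, and each element of $\CL(\Delta,\varepsilon)$ follows exactly one survivor. Thus $\B(\Delta,\varepsilon)$ is a factor of $\CL(\Delta,\varepsilon)$, and
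\begin{equation}\label{eq:factor}
\ent\CL(\Delta,\varepsilon)\ge\ent\B(\Delta,\varepsilon).
\end{equation}
In Example~\ref{ex:intro} the survivors have probability zero. We therefore measure them by their entropy, which is the growth rate of the number of patterns that they display.

\begin{problem}\label{problem}
Find conditions on the frequency response of $\Delta$, independent of its order, under which $\B(\Delta,\varepsilon)$ has almost the entropy of $\B$ and $\CL(\Delta,\varepsilon)$ is $p$-dominant.
\end{problem}

\section{A Balancing Theorem for Matrices}\label{sec:balance}

A function $\R^d\to\R$ is \emph{sublinear} if it is convex and positively homogeneous. Equivalently, it is the support function of a nonempty compact convex set.

\begin{theorem}\label{thm:balance}
Let $M_1,\dots,M_N$ be real matrices with $d$ rows, let $R>0$, and let $\delta\ge25\max_s\norm{M_s}_F/R$. There are sublinear functions $H_0,\dots,H_N$ and $J_1,\dots,J_N$ such that, for all $\psi\in\R^d$ and $1\le s\le N$,
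\begin{align}
&H_0(\psi)\ge0,\qquad H_N(\psi)\le R\norm{\psi}_1,\label{eq:ends}\\
&H_{s-1}(\psi)\le J_s(\psi)+(1+\delta)|M_s^\top\psi|,\label{eq:upper}\\
&H_s(\psi)\ge J_s(\psi)+(1-\delta)|M_s^\top\psi|.\label{eq:lower}
\end{align}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The functions $H_s$ describe a chain of convex sets that starts around the origin and ends inside $[-R,R]^d$. At step $s$, the sets are rounded by the ellipsoid with support function $|M_s^\top\psi|$, up to a relative error $\delta$ that is independent of $d$ and $N$. Consider a move that is small compared with this ellipsoid. Because of the rounding, all the constraints that the move could violate act in nearly the same direction. It is then enough to steer a \emph{single} linear functional.

\begin{remark}
If each $M_s$ is a unit column and $\delta=1/3$, one of the two moves $\pm\frac23M_s$ always leads to the next set. This recovers the Koml\'os bound of \cite{GFL} with a worse constant. The idea of preserving approximate translation invariance is from \cite{GFL,KL}, and the initial density is from \cite{SV}. We replace the two-point splitting of \cite{KL} by a Gaussian version of the evolving set process \cite{MP}, which yields the ellipsoids. Playing against one direction at a time goes back to Blackwell \cite{Blackwell}.
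\end{remark}

\section{The Output of a Chaotic Behavior}\label{sec:output}

We begin with a version of the shadowing lemma. Throughout this section, $\lambda<1$ is a decay rate that may be increased finitely many times.

\begin{lemma}\label{lem:shadow}
There is $\varepsilon_0>0$ such that for $\xi\in\Sigma$ and every input $v$ with $\norm{v}_\infty\le\varepsilon_0$, system \eqref{eq:plant} has a trajectory $x(\xi,v)$ within $C\norm{v}_\infty$ of $x^\circ(\xi)$. No other trajectory with input $v$ stays within $2\varepsilon_0$ of $x^\circ(\xi)$. The output satisfies
\begin{multline}\label{eq:sens}
|y_t(\xi,v)-y_t(\xi',v')|\\
\le C\sum_r\lambda^{|t-r|}\bigl(|v_r-v'_r|+\one_{\xi_r\ne\xi_r'}\bigr).
\end{multline}
\end{lemma}
\begin{proof}
Let $A_t=\partial_xf(x^\circ_t(\xi),0)$. For bounded $b$, the equation $e_{t+1}=A_te_t+b_t$ has a unique bounded solution. It satisfies $|e|\le a*|b|$ pointwise, where $a_t=C\lambda_0^{|t|}$ and $\lambda_0<1$. Fix $\lambda\in(\lambda_0,1)$ and $\kappa>0$ with $\kappa\sum_ta_t\lambda^{-|t|}\le1/2$. Choose $\varepsilon_1$ so that $|\partial_xf(x,v)-A_t|\le\kappa$ whenever $|x-x_t^\circ|,|v|\le\varepsilon_1$. For small $\varepsilon_0\le\varepsilon_1/2$, the contraction principle gives exactly one trajectory within $\varepsilon_1$ of $x^\circ(\xi)$, at distance at most $C\norm v_\infty\le\varepsilon_1/2$.

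By continuity, there is $l$ such that $|x_t^\circ(\xi)-x_t^\circ(\xi')|\le\varepsilon_1/2$ when $\xi$ and $\xi'$ agree on $[t-l,t+l]$. Hence $e=x(\xi,v)-x(\xi',v')$ solves the above equation with
\[
|b_t|\le\kappa|e_t|+C|v_t-v_t'|+C\sum_{|r-t|\le l}\one_{\xi_r\ne\xi'_r}.
\]
Iterating $|e|\le a*|b|$ produces the kernel $\sum_{i\ge0}\kappa^ia^{*(i+1)}$. It is $O(\lambda^{|t|})$ because the weight $\lambda^{-|t|}$ is submultiplicative. This proves \eqref{eq:sens} for the state, and hence for the output.
\end{proof}

Let $\PP_s$, $\E_s$ and $\cov_s$ denote conditioning on $(\xi_r)_{r\le s}$. They are defined for every past by the Markov transition probabilities. Put $\partial_s=\E_s-\E_{s-1}$.

\begin{lemma}\label{lem:mix}
For all $\xi$, $s$ and $t$,
\begin{equation}\label{eq:mix}
|\E_s\eta_t-\one_{t\le s}\eta_t|+|\partial_s\eta_t|\le C\lambda^{|t-s|}.
\end{equation}
If the output is exciting, there is a bounded stationary process $\hat\eta$ that also satisfies \eqref{eq:mix}, with
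\begin{equation}\label{eq:dual}
|\cov_s(\eta_t,\hat\eta_{t'})-\one_{t=t'>s}I|\le C\lambda^{|t-s|+|t'-s|}.
\end{equation}
\end{lemma}
\begin{proof}
For $t\le s$, the first term of \eqref{eq:mix} is bounded by \eqref{eq:sens}. For $t>s$, use \eqref{eq:sens} to approximate $\eta_t$ by a function of the symbols after time $(s+t)/2$, and apply the geometric mixing of the chain. The bound on $\partial_s\eta_t$ follows by subtraction.

In particular, the covariances of $\eta$ decay exponentially and $\Phi$ is analytic. If $\Phi>0$, then $\Phi^{-1}=\sum_t\Xi_te^{-j\omega t}$ with real, exponentially decaying $\Xi_t$. Put $\hat\eta=\Xi*\eta$. Then $\E[\eta_t\hat\eta_{t'}^\top]=\one_{t=t'}I$, and $\hat\eta$ depends on $\xi$ as in \eqref{eq:sens}. Hence it satisfies \eqref{eq:mix}. Orthogonality of martingale differences gives
\begin{align*}
|\cov_s(\eta_t,\hat\eta_{t'})|&=\Bigl|\sum_{r>s}\E_s[\partial_r\eta_t\,\partial_r\hat\eta_{t'}^\top]\Bigr|\\
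&\le C\sum_{r>s}\lambda^{|t-r|+|t'-r|}.
\end{align*}
This proves \eqref{eq:dual} when $\min(t,t')\le s$. Otherwise, it shows that the left side of \eqref{eq:dual} is exponentially small in $|t-t'|$. The mixing argument applied to $\eta_t\hat\eta_{t'}^\top$ shows that it is also exponentially small in $\min(t,t')-s$. One of these two distances is at least a third of $|t-s|+|t'-s|$.
\end{proof}

Excitation can be checked without computing $\Phi$. A \emph{pulse} is a difference $y^\circ(\xi)-y^\circ(\xi')$, where $\xi,\xi'\in\Sigma$ differ in finitely many places.

\begin{proposition}\label{prop:generic}
The output is exciting if the Fourier transforms of the pulses span $\mathbb C^m$ at each frequency. If $f(\cdot,0)$ is injective, this condition holds for a $C^1$-open and dense set of output maps $h$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

We now show that the symbols can steer any single linear functional of an exciting output. Fix $\theta$ and $\beta>0$ with $\lambda<\theta<\beta^2<1$. For a finitely supported $g:\Z\to\R^m$ and a block $\mathcal I=\{a+1,\dots,b\}$, define the Hilbert norms
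\[
|g|_r^2=\sum_t\beta^{2|t-r|}|g_t|^2,\qquad |g|_{\mathcal I}^2=\sum_{r\in\mathcal I}|g|_r^2 .
\]
Choosing the symbols in $\mathcal I$ changes the forecast of $\ip g\eta$ by
\[
D(g)=\E_b\ip g\eta-\E_a\ip g\eta .
\]
A single block may be unable to make $D(g)$ negative, since its influence on the output is shared with its neighbors. The functions $V_s$ below account for this sharing.

\begin{lemma}[Steering lemma]\label{lem:steer}
Let the output be exciting. There are $c_0\in(0,1]$ and positively homogeneous functions $V_s(g)$, depending on $\xi$ only through $(\xi_r)_{r\le s}$, with the following properties. For a block $\mathcal I$ of length $L\ge1$, put $\alpha=c_0/L$ and
\[
X(g)=\alpha V_b(g)-\alpha V_a(g)-D(g).
\]
\begin{enumerate}
\item[(i)] $|V_s(g)|\le C|g|_s$ and $|D(g)|\le C\sqrt L\,|g|_{\mathcal I}$.
\item[(ii)] If $|g|_{\mathcal I}=|g'|_{\mathcal I}=1$, then
\[
|X(g)-X(g')|\le C\sqrt L\,|g-g'|_{\mathcal I}+C\alpha|g-g'|_{\mathcal I}^{1/2}.
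\]
\item[(iii)] For each $g$ and each past,
\[
\PP_a\Bigl(X(g)\ge\frac\alpha4\sum_{r\in\mathcal I}|g|_r\Bigr)\ge\frac cL .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Main Results}\label{sec:main}

This section solves Problem~\ref{problem} for exciting outputs. We measure the uncertainty by
\[
\gamma(\Delta)\coloneqq\norm{\Delta}_2+|\Delta(1)\bar y| .
\]
This quantity is determined by the frequency response, and $\gamma(\Delta)\le(\sqrt m+|\bar y|)\norm\Delta_\infty$.

\subsection{A Persistence Theorem}

\begin{theorem}[Persistence of chaos]\label{thm:main}
Let $\B$ be a $p$-dominant chaotic behavior with an exciting output. There are $c,C>0$ such that for every integer $L\ge2$ and every $\Delta\in\rhinf$ with $\gamma(\Delta)\le cL^{-12}$,
\[
\ent\B\bigl(\Delta,\,CL^9\gamma(\Delta)\bigr)\ \ge\ \ent\B-C\,\frac{\log L}{L}.
\]
\end{theorem}
\begin{proof}
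See the Appendix.
\end{proof}

Thus, for any prescribed loss of entropy, the \emph{peak} of $u$ along the remaining trajectories is at most a constant times $\gamma(\Delta)$. No bound is imposed on the order of $\Delta$, on $\norm\Delta_1$, or even on $\norm\Delta_\infty$. The proof chooses the symbols in blocks of length $L$. Theorem~\ref{thm:balance} reduces all the constraints on $u$ to one inequality per block, and Lemma~\ref{lem:steer} meets that inequality with probability at least $c/L$.

\begin{remark}
The excitation assumption cannot be dropped. In Example~\ref{ex:intro}, rename the input $u^1$, add an input $u^2$, and take $y=(\sgn x,\ u^2+(u^1)^2)$. Let $\Delta=\mathrm{diag}(\kappa z^{-1},\frac{1-a}{z-a})$ with $\kappa,a\in(0,1)$. Then $\gamma(\Delta)\to0$ as $\kappa\to0$ and $a\to1$. Near $\B$, however, $u^2_{t+1}=u^2_t+(1-a)\kappa^2$, so no trajectory survives.
\end{remark}

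\subsection{Necessity and Links to Structural Stability}

The next result shows that $\gamma$ is the right quantity, and that some trajectories have to be given up.

\begin{theorem}\label{thm:exact}
Let $\B$ be a $p$-dominant chaotic behavior with an exciting output, and let $(\Delta_i)$ be a sequence in $\rhinf$.
\begin{enumerate}
\item[(i)] Suppose that $\sup_i\norm{\Delta_i}_\infty<\infty$. There are $\varepsilon_i\to0$ with $\ent\B(\Delta_i,\varepsilon_i)\to\ent\B$ if and only if $\gamma(\Delta_i)\to0$.
\item[(ii)] There are $\varepsilon_i\to0$ with $\B(\Delta_i,\varepsilon_i)=\B$ for all large $i$ if and only if $\norm{\Delta_i}_1\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The filters of Example~\ref{ex:intro}, multiplied by the identity matrix, satisfy the condition in (i) and violate that in (ii). The gap between the two kinds of robustness is therefore present for \emph{every} chaotic behavior with an exciting output.

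\subsection{A Graphical Dominance Theorem}

The scaled graph of $A\in\mathbb C^{m\times m}$ is
\[
\sg(A)=\Bigl\{\tfrac{|Av|}{|v|}e^{\pm j\angle(v,Av)}\Bigm|0\ne v\in\mathbb C^m\Bigr\},
\]
where angles refer to the inner product $\mathrm{Re}(v^*w)$. We include the point $0$ when $Av=0$. Let $\rho$ assign a region $\rho(\omega)\subset\mathbb C$ to each frequency, with measurable radius $\bar\rho(\omega)=\sup_{z\in\rho(\omega)}|z|$. The uncertainty set of \cite{CCS} becomes
\[
\mathbf\Delta_\rho=\{\Delta\in\rhinf\mid\sg(\Delta(\ejw))\subset\rho(\omega)\ \text{for all }\omega\}.
\]

The linearization of \eqref{eq:plant} along a $p$-dominant trajectory $x$ defines a bounded input-output operator $G_x$ on $\ell_2(\Z)$. We say that $G\in\rlinf$ is a \emph{model of accuracy $\mu$} if $\norm{G_x-G}\le\mu$ for all $x\in\B$, where $G$ acts by multiplication on the unit circle. If the Jacobians are constant on $\B$, their transfer matrix is a model of accuracy zero.

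\begin{theorem}\label{thm:graph}
Let $\B$ be a $p$-dominant chaotic behavior with an exciting output, and let $G$ be a model of accuracy $\mu$. For all $\mu'>\mu$ and $\varepsilon,\chi>0$, there is $\gamma_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:sep}
\mathrm{dist}\Bigl(\frac1{\tau z},\,\sg(G(\ejw))\Bigr)\ge\mu'
\end{equation}
for all $\omega$, all $\tau\in(0,1]$ and all nonzero $z\in\rho(\omega)$, and that
\begin{equation}\label{eq:area}
\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}\bar\rho(\omega)^2d\omega\Bigr)^{1/2}+\bar\rho(0)|\bar y|\le\gamma_0 .
\end{equation}
Then, for every $\Delta\in\mathbf\Delta_\rho$, the system $P\,\#\,\Delta$ has a compact invariant $p$-dominant set of trajectories in $\CL(\Delta,\varepsilon)$ with entropy at least $\ent\B-\chi$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Condition \eqref{eq:sep} is a separation test of the kind used in \cite{CCS}, with a margin for the variation of the Jacobians. Condition \eqref{eq:area} supplies the trajectories to which that test applies. It allows large regions on narrow frequency bands.

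\begin{example}
In Example~\ref{ex:intro}, $G(z)=1/(z-3)$ has accuracy zero, and its scaled graphs lie in $\mathrm{Re}\,z\le-1/4$. Any regions in the closed right half-plane satisfy \eqref{eq:sep} with $\mu'=1/4$. Hence every positive real $\Delta$ with sufficiently small $\mathcal H_2$ norm leaves a $1$-dominant set of entropy close to $\log2$, however high its resonant peaks are.

Now take $\Delta(z)=-2(1-a)/(z-a)$ with $a\in(0,1)$. Separation fails at $\omega=0$, and the linearized loop has the poles $1$ and $2+a$. The loop is not hyperbolic, and both nominal equilibria $x=\pm1$ disappear. Nevertheless $\gamma(\Delta)\to0$ as $a\to1$. By Theorem~\ref{thm:main}, the entropy of the survivors tends to $\log2$.
\end{example}

\subsection{Specialization to $\mathcal H_\infty$ Balls}

Take $G=0$, $\mu=\sup_{x\in\B}\norm{G_x}$, and a small disk for $\rho$. Theorem~\ref{thm:graph} then applies to all $\Delta$ in an $\mathcal H_\infty$ ball of positive radius. In the plane, hyperbolicity and mixing need not be assumed.

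\begin{corollary}\label{cor:planar}
Let $f$ be $C^1$, and let $f(\cdot,0)$ be a $C^2$ diffeomorphism of $\R^2$ with a compact invariant set of entropy $h_0>0$. For a residual set of $C^1$ output maps $h$, the following holds. For each $\chi>0$ there is $\gamma_0>0$ such that, for every $\Delta\in\rhinf$ with $\norm\Delta_\infty\le\gamma_0$, the system $P\,\#\,\Delta$ has a compact invariant $1$-dominant set with entropy at least $h_0-\chi$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a mixing hyperbolic set in discrete time with an exciting output, frequency-wise information on an uncertainty of unknown order is enough to preserve chaos. A small mean-square gain and a small response to the mean output preserve almost all of the entropy, and scaled graph separation then preserves the dominance.

The results concern invariant sets and do not assert that the surviving set is attracting. The constants are not explicit, and the exponents in Theorem~\ref{thm:main} have not been optimized. Continuous time remains open. There the spectral density decays at high frequencies, so the dual process of Lemma~\ref{lem:mix} is not available.

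\appendix

\emph{Proof of Theorem~\ref{thm:balance}}:~
We construct random sets $U_N,\dots,U_0\subset\R^d$ that are nonempty, bounded, open, convex and symmetric, and satisfy
\begin{equation}\label{eq:inv}
\E\,\frac{\vol(U_s\triangle(U_s+v))}{\vol U_s}\le\frac{\pi|v|}R\qquad(v\in\R^d).
\end{equation}
In this proof, $\E$ and $\PP$ refer to this construction. Let $h_U$ be the support function of $U$, and put $H_s=\E h_{U_s}$.

\emph{Step 1: The sets.} Let $\phi\ge0$ have a finite positive integral. To \emph{sample a level set} of $\phi$, choose $l>0$ with density $\vol\{\phi>l\}/\int\phi$ and take $U=\{\phi>l\}$. The layer-cake formula gives
\begin{equation}\label{eq:cake}
\E\,\frac{\vol(U\triangle(U+v))}{\vol U}=\frac{\norm{\phi-\phi(\cdot-v)}_{L^1}}{\int\phi}.
\end{equation}

Sample $U_N$ from the even log-concave density $\phi(x)=\prod_iR^{-1}\cos^2(\pi x_i/2R)$ on $(-R,R)^d$. Under $\phi$, the partial derivatives of $\log\phi$ are independent, with mean zero and variance $\pi^2/R^2$. By Cauchy--Schwarz, $\int|v^\top\nabla\phi|\le\pi|v|/R$. This proves \eqref{eq:inv} for $s=N$, and $H_N(\psi)\le R\norm\psi_1$ since $U_N$ lies in the cube.

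Given $U=U_s$, let $M=\sqrt{2\pi}M_s$, let $\zeta$ be a standard Gaussian vector, and put
\[
\phi_U(x)=\PP_\zeta(x+M\zeta\in U).
\]
This function is even, lower semicontinuous and log-concave \cite{Prekopa}. It vanishes at infinity and has integral $\vol U$. Sample $U_{s-1}=U'=\{\phi_U>l\}$ from it. Convolution with a probability measure contracts $L^1$, so \eqref{eq:cake} shows that \eqref{eq:inv} passes from $s$ to $s-1$. Symmetry gives $H_0\ge0$.

\emph{Step 2: The support functions.} Let $F$ be the standard normal distribution function and $q=\sqrt{2\pi}F^{-1}(l)$. For $x\in U'$,
\[
l<\PP_\zeta\bigl(\psi^\top M\zeta\le h_U(\psi)-\psi^\top x\bigr).
\]
Taking the supremum over $x$ yields
\[
h_{U'}(\psi)+q\,|M_s^\top\psi|\le h_U(\psi),
\]
also when $M_s^\top\psi=0$. Define
\[
J_s=\E[h_U\one_{q<0}+h_{U'}\one_{q\ge0}],
\]
and let $q_\pm=\max(\pm q,0)$. Then
\begin{align*}
H_{s-1}(\psi)&\le J_s(\psi)+\E[q_-]\,|M_s^\top\psi|,\\
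H_s(\psi)&\ge J_s(\psi)+\E[q_+]\,|M_s^\top\psi|.
\end{align*}
If $l$ were uniform on $(0,1)$, both expectations would equal one. The density of $l$ is nonincreasing, so $\E q_+\le1\le\E q_-$. It remains to prove that $\E[-q]\le\delta$. This gives \eqref{eq:upper} and \eqref{eq:lower}, and by backward induction it shows that all the functions are finite.

\emph{Step 3: The bias of the level.} By Fubini's theorem,
\[
\E[-F^{-1}(l)\mid U]=\frac1{\vol U}\int F'\bigl(F^{-1}(\phi_U(x))\bigr)dx .
\]
Let $B$ be the image of the closed unit ball under $M$. The Gaussian isoperimetric inequality \cite{Borell} says that the $\epsilon$-neighborhood of a set of Gaussian measure $F(a)$ has measure at least $F(a+\epsilon)$. Hence $\phi_{U+\epsilon B}\ge F(F^{-1}(\phi_U)+\epsilon)$. Subtract $\phi_U$, integrate, divide by $\epsilon$, and apply Fatou's lemma:
\begin{align*}
\int F'(F^{-1}(\phi_U))&\le\lim_{\epsilon\downarrow0}\frac{\vol(U+\epsilon B)-\vol U}{\epsilon}\\
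&=\int_{\partial U}|M^\top\mathbf n|\\
&=\sqrt{\frac\pi2}\ \E_\zeta\int_{\partial U}|\mathbf n^\top M\zeta| .
\end{align*}
Here $\mathbf n$ is the outer unit normal, and the first equality is the first variation formula for convex bodies \cite{Schneider}. For each $v$,
\[
\int_{\partial U}|\mathbf n^\top v|=\lim_{\epsilon\downarrow0}\epsilon^{-1}\vol(U\triangle(U+\epsilon v)).
\]
By \eqref{eq:inv} and Fatou's lemma, this quantity divided by $\vol U$ has expectation at most $\pi|v|/R$. Since $\E_\zeta|M\zeta|\le\sqrt{2\pi}\norm{M_s}_F$, we obtain
\[
\E[-q]\le\pi^2\sqrt{2\pi}\,\norm{M_s}_F/R\le\delta .
\]
\hspace*{\fill}~\QED

\emph{Proof of Proposition~\ref{prop:generic}}:~
Put $Y_s(\omega)=\sum_t\partial_s\eta_t\,e^{-j\omega t}$, a continuous function of $\xi$. Since $\eta_t=\sum_s\partial_s\eta_t$, stationarity and orthogonality give $\E[Y_sY_s^*]=\Phi$. If $v^*\Phi(\omega)v=0$, then $v^*Y_s(\omega)$ vanishes on $\Sigma$ for all $s$, because $\PP$ has full support. Let $\xi$ and $\xi'$ differ in finitely many places. By \eqref{eq:sens} and \eqref{eq:mix},
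\[
\partial_s\eta_t(\xi)-\partial_s\eta_t(\xi')=O\bigl(\min(\lambda^{|t|},\lambda^{|t-s|})\bigr),
\]
which is summable in $(s,t)$. Summing over $s$ shows that $v$ is orthogonal to the transform of this pulse at $\omega$. This proves the first claim.

The spanning condition is open. Indeed, finitely many pulses suffice by compactness of the circle, and their transforms depend continuously on $h$, uniformly in $\omega$.

For density, fix a periodic code $\xi^0$. Infinitely many shift orbits contain a code that differs from $\xi^0$ in finitely many places. By Definition~\ref{def:chaos}(ii), we can choose $2m$ such codes whose trajectories $x^1,\dots,x^{2m}$ lie on distinct nonperiodic orbits. These orbits are disjoint and accumulate only on the periodic orbit. Arrange the transforms of their pulses as the columns of two analytic $m\times m$ matrices $Z_1(\omega)$ and $Z_2(\omega)$.

A small bump added to $h$ near $x_0^i$ adds an arbitrary small real constant vector to the $i$th column and leaves the others unchanged. We can thus replace $Z_1,Z_2$ by $Z_1+a_1I$ and $Z_2+a_2I$. Choose a small $a_1$ with $\det(Z_1(0)+a_1I)\ne0$. This determinant then has finitely many zeros on the circle. Choose a small $a_2$ so that $Z_2+a_2I$ is invertible at those zeros. \hspace*{\fill}~\QED

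\emph{Proof of Lemma~\ref{lem:steer}}:~
Let $W_r$ multiply the $t$th entry of a sequence by $\beta^{|t-r|}$. Then $|g|_r=\norm{W_rg}_2\le\beta^{-|r-s|}|g|_s$. Put $V_s(0)=0$. For $g\ne0$, let $\mathbf e_r(g)=W_rg/|g|_r$ and
\begin{gather*}
S=\ip g\eta,\qquad Z=\sum_r\ip{W_r\mathbf e_r(g)}{\hat\eta},\\
V_s(g)=\cov_s(S,Z)-\sum_{r>s}|g|_r .
\end{gather*}
The variable $Z$ is a finite combination of the $\hat\eta_t$, with coefficients bounded by $\sum_r\beta^{|t-r|}\le C$.

\emph{Parts (i) and (ii).} Let $\Gamma_s$ be the matrix with blocks $\cov_s(\eta_t,\hat\eta_{t'})$. Since $|g|_r=\ip g{W_r\mathbf e_r(g)}$,
\begin{gather*}
V_s(g)=\sum_r\ip{W_sg}{\Theta_{s,r}\mathbf e_r(g)},\\
\Theta_{s,r}=W_s^{-1}(\Gamma_s-\one_{r>s}I)W_r .
\end{gather*}
By \eqref{eq:dual}, $\Theta_{s,r}$ is the sum of two matrices. The first is diagonal, with entries $(\one_{t>s}-\one_{r>s})\beta^{|t-r|-|t-s|}$, each of modulus $0$ or $\beta^{|r-s|}$. The second has blocks bounded by $C\beta^{|r-s|}(\lambda/\beta)^{|t-s|+|t'-s|}$. Hence $\norm{\Theta_{s,r}}\le C\beta^{|r-s|}$ on $\ell_2$, and $|V_s(g)|\le C|g|_s$.

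Next,
\[
\norm{\mathbf e_r(g)-\mathbf e_r(g')}_2\le2\min\Bigl(1,\,\beta^{-2|r-s|}\frac{|g-g'|_s}{|g|_s}\Bigr).
\]
For $A,B>0$ we have $\sum_{i\ge0}\min(\beta^iA,\beta^{-i}B)\le C\sqrt{AB}$. Therefore
\[
|V_s(g)-V_s(g')|\le C|g-g'|_s+C\bigl(|g|_s|g-g'|_s\bigr)^{1/2}.
\]
Put $\nu=\sum_{r\in\mathcal I}|g|_r\le\sqrt L\,|g|_{\mathcal I}$. By \eqref{eq:mix} and Cauchy--Schwarz, $|\partial_rS|\le C|g|_r$, so $|D(g)|\le C\nu$. Parts (i) and (ii) follow, since $D$ is linear and $|g|_a,|g|_b\le C|g|_{\mathcal I}$.

\emph{Part (iii).} Let $\hat D=\E_bZ-\E_aZ$. By \eqref{eq:mix}, $|\hat D|\le CL$. The law of total covariance gives
\[
\E_a[D\hat D]=V_a-\E_aV_b+\nu .
\]
Since $\E_aD=\E_a\hat D=0$, it follows that
\begin{align*}
\E_a[(1-\alpha\hat D)X]&=\alpha\nu-\alpha^2\E_a[\hat DV_b]\\
&\ge\alpha\nu(1-Cc_0).
\end{align*}
Choose $c_0$ so small that the right side is at least $\alpha\nu/2$ and $|\alpha\hat D|\le1$. Then $1-\alpha\hat D$ is a probability density bounded by $2$. Since $X\le C\nu$,
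\[
\alpha\nu/2\le\alpha\nu/4+2C\nu\,\PP_a(X\ge\alpha\nu/4),
\]
which proves (iii). \hspace*{\fill}~\QED

\emph{Proof of Theorem~\ref{thm:main}}:~
Write $\gamma=\gamma(\Delta)$, and assume that $\gamma>0$, since otherwise $\Delta=0$. Let $\alpha=c_0/L$ and $\varepsilon=C_3L^9\gamma$. The constant $C_3$ is fixed in Step~4, and the constant $c$ of the statement is chosen last. Thus $\gamma$ and $\varepsilon L^3$ may be assumed smaller than any given constant. No other constant in Steps 1--4 depends on $C_3$.

Fix a horizon $T=NL$ and a past $(\xi_r)_{r\le0}$. Let $\Delta_T$ be the $mT\times mT$ matrix given by $(\Delta_Tw)_t=\sum_{i=0}^{t-1}k_iw_{t-i}$. Its rows and columns have Euclidean norm at most $\gamma$. Vectors indexed by $1,\dots,T$ are extended by zero.

\emph{Step 1: A saturated loop.} Let $\mathrm{sat}$ be the projection of $\R^m$ onto the ball of radius $\varepsilon$. For $\xi\in\Sigma$, consider the equations
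\begin{equation}\label{eq:loop}
\begin{aligned}
v_t&=\mathrm{sat}\bigl(\Delta(1)\bar y+(\Delta_Tw)_t\bigr),\\
w_t&=y_t(\xi,v)-\bar y,\qquad 1\le t\le T .
\end{aligned}
\end{equation}
Use the norm $\max_t\theta^t|w_t|$. By causality, $\Delta_T$ has gain at most $\sum_i|k_i|\theta^i\le C\gamma$ in this norm. By \eqref{eq:sens} and $\lambda<\theta$, the map $v\mapsto y(\xi,v)$ is $C$-Lipschitz in it. For small $\gamma$, the equations therefore define a $\frac12$-contraction, with a unique fixed point $w(\xi)$ that is continuous in $\xi$.

Let $\xi$ and $\xi'$ agree up to time $a$. By \eqref{eq:sens}, the two contractions differ by at most $C\theta^a$ in the weighted norm. Hence
\begin{equation}\label{eq:adapted}
|w_t(\xi)-w_t(\xi')|\le C\theta^{a-t}.
\end{equation}
Write $w_t=\eta_t+\tilde w_t$. By \eqref{eq:sens}, $|\tilde w_t|\le C\varepsilon$, and $\tilde w$ also satisfies \eqref{eq:adapted}. The geometric mean of these two bounds gives
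\begin{equation}\label{eq:small}
|\tilde w_t(\xi)-\tilde w_t(\xi')|\le C\sqrt\varepsilon\,\theta^{(a-t)/2}.
\end{equation}

For $0\le s\le N$ and $1\le t\le T$, define the forecast
\[
w^s_t=\E_{sL}\eta_t+\one_{t\le sL}\,\E_{sL}\tilde w_t .
\]
Let $\mathcal I=\mathcal I_s$ be the block with $a=(s-1)L$ and $b=sL$. Apply \eqref{eq:small} for $t\le a$ and $|\tilde w_t|\le C\varepsilon$ for $t\in\mathcal I$. Since $\sqrt\theta<\beta$, we get for all $g\in\R^{mT}$
\begin{equation}\label{eq:increment}
\begin{aligned}
|\ip g{w^s-w^{s-1}}-D(g)|&\le C\sqrt{\varepsilon L}\,|g|_{\mathcal I}\\
&\le\tfrac{\alpha}{16}|g|_{\mathcal I},
\end{aligned}
\end{equation}
where the last step holds for small $\varepsilon L^3$. Moreover, \eqref{eq:mix} and \eqref{eq:adapted} give
\begin{equation}\label{eq:boundary}
\norm{w^0}_2\le C,\qquad\norm{w-w^N}_2\le C .
\end{equation}

\emph{Step 2: The invariant.} By Lemma~\ref{lem:steer}(i), there is $K=C_1\sqrt L$ such that
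\begin{equation}\label{eq:K}
|D(g)|+\alpha|V_a(g)|+\alpha|V_b(g)|+|g|_{\mathcal I}\le K|g|_{\mathcal I}.
\end{equation}
By Lemma~\ref{lem:steer}(ii), there is $Q=C_2L^{7/2}$ such that, for $|g|_{\mathcal I}=|g'|_{\mathcal I}=1$,
\begin{equation}\label{eq:Q}
|g-g'|_{\mathcal I}^2\le\frac{16K}Q\ \Longrightarrow\ |X(g)-X(g')|\le\frac\alpha8 .
\end{equation}

From now on, $g$ stands for $\Delta_T^\top\psi$, where $\psi\in\R^{mT}$. Let $M_s$ be $Q\Delta_T$ with its $t$th block column multiplied by $(\sum_{r\in\mathcal I_s}\beta^{2|t-r|})^{1/2}$. Then
\[
|M_s^\top\psi|=Q|g|_{\mathcal I_s},\qquad\norm{M_s}_F\le CQ\sqrt L\,\gamma .
\]
Apply Theorem~\ref{thm:balance} with $\delta=\alpha/(32Q)$. This is possible with
\[
R=CQ^2\sqrt L\,\gamma/\alpha\le CL^9\gamma .
\]
We shall choose the symbols so that, for $s=0,\dots,N$ and all $\psi$,
\begin{equation}\label{eq:invariant}
H_s(\psi)+C_0\norm g_2-\ip g{w^s}+\alpha V_{sL}(g)\ge0 .
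\end{equation}
For a large constant $C_0$, this holds at $s=0$ by \eqref{eq:ends}, \eqref{eq:boundary} and Lemma~\ref{lem:steer}(i).

\emph{Step 3: One block.} Suppose that the symbols up to time $a$ have been chosen and that \eqref{eq:invariant} holds at $s-1$. We claim that it holds at $s$ with conditional probability at least $c/L$. Define
\[
\Pi(\psi)=J_s(\psi)+C_0\norm g_2-\ip g{w^{s-1}}+Q|g|_{\mathcal I}.
\]
This function is known at time $a$, and $\Pi(\psi)-Q|g|_{\mathcal I}$ is sublinear. By \eqref{eq:upper} and the induction hypothesis,
\begin{equation}\label{eq:old}
\Pi(\psi)+\alpha V_a(g)\ge-\tfrac\alpha{32}|g|_{\mathcal I}.
\end{equation}
By \eqref{eq:lower} and \eqref{eq:increment}, the left side of \eqref{eq:invariant} at $s$ is at least
\begin{equation}\label{eq:new}
\Pi(\psi)+\alpha V_a(g)+X(g)-\tfrac{3\alpha}{32}|g|_{\mathcal I}.
\end{equation}
If $g=0$, this is nonnegative by \eqref{eq:old}. By homogeneity, we may therefore assume that $|g|_{\mathcal I}=1$. If $\Pi(\psi)>K$, then \eqref{eq:new} is nonnegative for every choice of the block, by \eqref{eq:K}.

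Call $\psi$ \emph{active} if $|g|_{\mathcal I}=1$ and $\Pi(\psi)\le K$. By \eqref{eq:old} and \eqref{eq:K}, $\Pi(\psi)\ge-K|g|_{\mathcal I}$ for all $\psi$. For two active vectors $\psi$ and $\psi'$, sublinearity thus gives
\[
-2K\le\Pi(\psi+\psi')\le2K-Q\bigl(2-|g+g'|_{\mathcal I}\bigr).
\]
The parallelogram law now yields
\[
|g-g'|_{\mathcal I}^2=4-|g+g'|_{\mathcal I}^2\le16K/Q .
\]

If no vector is active, the claim is proved. Otherwise fix one active $\psi'$. By Lemma~\ref{lem:steer}(iii), $X(g')\ge\alpha/4$ with conditional probability at least $c/L$. On this event, \eqref{eq:Q} gives $X(g)\ge\alpha/8$ for \emph{every} active $\psi$. By \eqref{eq:old}, the quantity \eqref{eq:new} is then at least $-\frac\alpha{32}+\frac\alpha8-\frac{3\alpha}{32}=0$. This proves the claim.

\emph{Step 4: The saturation is inactive.} Call $\xi_1\dots\xi_T$ \emph{good} if \eqref{eq:invariant} holds for all $s$. Good words have total conditional probability at least $(c/L)^N$, so their number is at least
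\begin{equation}\label{eq:count}
C^{-1}(c/L)^Ne^{T\ent\B}.
\end{equation}
Extend the fixed past and a good word to any $\xi\in\Sigma$. In \eqref{eq:invariant} with $s=N$, let $\psi$ be a coordinate vector or its negative. Then $\norm g_2\le\gamma$. By \eqref{eq:ends}, \eqref{eq:boundary} and Lemma~\ref{lem:steer}(i),
\[
\psi^\top\Delta_Tw=\ip gw\le R+C\gamma .
\]
The argument of $\mathrm{sat}$ in \eqref{eq:loop} thus has norm at most $\gamma+\sqrt m(R+C\gamma)$. Fix $C_3$ so that this is at most $\varepsilon$. The saturation is then inactive, and $y=y(\xi,v)$ satisfies
\begin{equation}\label{eq:residual}
|v_t-(\Delta y)_t|\le C\sum_{i\ge t}|k_i|,\qquad1\le t\le T .
\end{equation}
By Lemma~\ref{lem:shadow}, both $v$ and $x(\xi,v)-x^\circ(\xi)$ are bounded by $\varepsilon'=C\varepsilon$, and we may assume that $\varepsilon'\le\varepsilon_0$.

\emph{Step 5: The infinite horizon.} Let $\Sigma'$ be the subshift of all codes of $\B(\Delta,\varepsilon')$, and fix a word length $l$. There is $l'\ge l$, independent of $T$, such that every subword $\xi_{t+1}\dots\xi_{t+l}$ of a good word with $l'\le t\le T-l'$ occurs in $\Sigma'$.

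To see this, suppose that there are counterexamples with $t\to\infty$ and $T-t\to\infty$. Shift the triples $(\xi,x,v)$ by $t$ and take a pointwise convergent subsequence. Since $(k_i)$ is summable, \eqref{eq:residual} shows that the limit is a trajectory of $P\,\#\,\Delta$. Its code lies in $\Sigma'$ and contains one of the excluded words, a contradiction.

Let $N_l$ be the number of words of length $l$ in $\Sigma'$. The number of good words is then at most $N_l^{T/l}$ times a factor independent of $T$. Comparing with \eqref{eq:count} and letting $T\to\infty$, we find
\[
\frac{\log N_l}l\ge\ent\B-\frac{\log(L/c)}L .
\]
As $l\to\infty$, the left side tends to $\ent\Sigma'=\ent\B(\Delta,\varepsilon')$. Since $\varepsilon'=CL^9\gamma$, the theorem follows. \hspace*{\fill}~\QED

\emph{Proof of Theorem~\ref{thm:exact}}:~
(i) If $\gamma(\Delta_i)\to0$, apply Theorem~\ref{thm:main} with $L_i\to\infty$ sufficiently slowly.

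Conversely, let $\nu_i$ be an ergodic measure of maximal entropy on the codes of $\B(\Delta_i,\varepsilon_i)$. Its entropy tends to that of $\PP$. Entropy is upper semicontinuous on $\Sigma$ and has a unique maximizer, so $\nu_i\to\PP$ weakly. A mixing Markov chain is finitely determined \cite[Ch.~IV]{Shields}. This means that weak convergence together with convergence of entropy provides stationary couplings $(\xi,\xi')$ of $\nu_i$ and $\PP$ in which the probability of $\xi_0\ne\xi_0'$ tends to zero. By \eqref{eq:sens}, the root mean square (RMS) of $y^\circ(\xi)-y^\circ(\xi')$ tends to zero as well.

For each survivor, $\Delta_iy^\circ=u-\Delta_i(y-y^\circ)$, with $\norm u_\infty\le\varepsilon_i$ and $\norm{y-y^\circ}_\infty\le C\varepsilon_i$. The RMS gain of $\Delta_i$ is at most $\norm{\Delta_i}_\infty$, both for time averages of bounded signals and for stationary processes. By the ergodic theorem, the RMS of $\Delta_iy^\circ$ under $\nu_i$ tends to zero. By the coupling, the same holds under $\PP$. The square of the latter RMS is
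\[
|\Delta_i(1)\bar y|^2+\frac1{2\pi}\int_{-\pi}^\pi\mathrm{tr}(\Delta_i\Phi\Delta_i^*)\,d\omega\ \ge\ c\,\gamma(\Delta_i)^2 .
\]

(ii) If $\norm\Delta_1$ is small, then by \eqref{eq:sens} the map $v\mapsto\Delta y(\xi,v)$ is a contraction of the $\ell_\infty$ ball of radius $C\norm\Delta_1$. Hence every trajectory survives within $C\norm\Delta_1$.

For the converse, let $g$ be finitely supported. Choose the symbols at times $-N+1,\dots,N$ successively, so that the event in Lemma~\ref{lem:steer}(iii) with $L=1$ occurs each time. For large $N$, summation gives
\[
c_0(V_N-V_{-N})-(\E_N-\E_{-N})\ip g\eta\ge\frac{c_0}4\sum_t|g_t| .
\]
Let $N\to\infty$, and use \eqref{eq:mix} and Lemma~\ref{lem:steer}(i). This gives $\min_\xi\ip g\eta\le-\frac{c_0}4\sum_t|g_t|$. The inequality extends to summable $g$ by truncation, and it also applies to $-g$. Thus the range of $\ip g{y^\circ}$ on $\Sigma$ has diameter at least $\frac{c_0}2\sum_t|g_t|$.

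Suppose that all trajectories survive $\Delta$ within $\varepsilon$. Fix a row index, let $g_{-i}^\top$ be that row of $k_i$, and let $g_t=0$ for $t>0$. Then $\ip gy$ is a component of $u_0$, so $|\ip g{y^\circ}|\le\varepsilon+C\varepsilon\sum_t|g_t|$ on $\Sigma$. For small $\varepsilon$, the two bounds imply $\sum_t|g_t|\le C\varepsilon$. Summing over the rows gives $\norm\Delta_1\le C\varepsilon$. \hspace*{\fill}~\QED

\emph{Proof of Theorem~\ref{thm:graph}}:~
For $\Delta\in\mathbf\Delta_\rho$ we have $|\Delta(\ejw)|\le\bar\rho(\omega)$, so $\gamma(\Delta)\le\sqrt m\gamma_0$. Choose $\varepsilon'\in(0,\min(\varepsilon,\varepsilon_0)]$ so small that the plant trajectories within $\varepsilon'$ of $\B$, with inputs bounded by $\varepsilon'$, form a $p$-dominant set and satisfy $\norm{G_x-G}\le(\mu+\mu')/2$. For small $\gamma_0$, Theorem~\ref{thm:main} and \eqref{eq:factor} give $\ent\CL(\Delta,\varepsilon')\ge\ent\B-\chi$. It remains to determine the dominance of this set.

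Fix $\omega$, $\tau\in(0,1]$ and $y\in\mathbb C^m$ with $u=\tau\Delta(\ejw)y\ne0$. By the triangle inequality for angles, the map $v\mapsto\frac{|v|}{|u|}e^{j\angle(u,v)}$ is Lipschitz with constant $1/|u|$. It sends $G(\ejw)u$ into $\sg(G(\ejw))$, and it sends $y$ to $1/(\tau z)$ for some $z\in\rho(\omega)$. Hence \eqref{eq:sep} gives $|y-G(\ejw)u|\ge\mu'|u|$.

By Parseval's identity, for each trajectory $x$ in $\CL(\Delta,\varepsilon')$ and each $y\in\ell_2(\Z)$,
\[
\norm{(I-\tau G_x\Delta)y}_2\ge\tfrac12(\mu'-\mu)\norm{\tau\Delta y}_2 .
\]
Also $\norm y_2\le\norm{(I-\tau G_x\Delta)y}_2+\norm{G_x}\norm{\tau\Delta y}_2$. The operators $I-\tau G_x\Delta$ are therefore bounded below, uniformly in $x$ and $\tau\in[0,1]$. By the method of continuity, they are invertible, with uniformly bounded inverses.

Close the linearization along $x$ with $\tau\Delta$, scaling the output of the realization of $\Delta$. The algebraic loop is well posed because $|k_0|\le\sqrt m\gamma_0$ is small. For an $\ell_2$ forcing of the closed-loop state equation, eliminating the two states leaves an equation with the operator $I-\tau G_x\Delta$. Hence there is a unique $\ell_2$ solution, with a bound uniform in $x$ and $\tau$. The closed loop thus has a uniform dichotomy, and its unstable dimension does not depend on $\tau$. At $\tau=0$ it is a cascade of a $p$-dominant system and a stable system, so this dimension is $p$. \hspace*{\fill}~\QED

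\emph{Proof of Corollary~\ref{cor:planar}}:~
We use Katok's theorem \cite{Katok}, \cite[Supplement]{KH} in the following form. For a $C^2$ surface diffeomorphism and $0<\chi<h_0$, every neighborhood of a compact invariant set of entropy $h_0$ contains a transitive, locally maximal hyperbolic set of saddle type with entropy greater than $h_0-\chi/2$. It applies in the plane after the map is extended from a large disk to the sphere. By spectral decomposition, this set has a piece that is mixing for some iterate $q$, with entropy greater than $q(h_0-\chi/2)$ under that iterate.

Group $q$ consecutive time steps. This gives a system of the form \eqref{eq:plant} with $qm$ inputs and outputs, and the piece defines a $1$-dominant chaotic behavior of it. The lifted uncertainty is stable and has the same $\mathcal H_\infty$ norm.

The proof of Proposition~\ref{prop:generic} applies to the lifted output. Use $2qm$ homoclinic trajectories on distinct orbits of $f(\cdot,0)$, and place bumps near their points at the times $0,\dots,q-1$. Hence the lifted output is exciting for an open and dense set of maps $h$.

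For such $h$, apply Theorem~\ref{thm:graph} to the lifted system, with $G=0$ and entropy loss $q\chi/2$. The union of the $q$ time shifts of the resulting set is invariant and $1$-dominant, with entropy at least $h_0-\chi$. Intersecting the open dense sets along a sequence $\chi\to0$ gives the residual set. \hspace*{\fill}~\QED

\end{document}
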